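\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Round Complexity of Training Fair Linear Models\\ in Vertical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Liu et al.\ formulated fair vertical federated learning (VFL) of a linear model as a problem with a nonconvex constraint. They proved that a $\delta$-stationary point of its Lagrangian is reached in $\cO(\delta^{-4})$ communication rounds if the multipliers stay bounded. General-purpose first-order methods have since reached $\cO(\delta^{-2})$ under a constraint qualification, and $\cO(\delta^{-7/4})$ if the Hessians are also Lipschitz. We give a protocol in which the server, between rounds, descends on a penalty function over the span of all past gradients. It needs only a loss with a Lipschitz derivative. With $n$ samples and the usual ridge weight $\cO(1/n)$, it takes $\cO(\delta^{-3/2})$ rounds with no assumption on the constraint or the multipliers, $\cO(\delta^{-5/4})$ rounds with bounded multipliers, and $\cO(\delta^{-1})$ rounds under a constraint qualification. These bounds do not depend on the numbers of samples, features or parties. We prove that the first and the last are optimal among deterministic protocols that access the features through matrix-vector products. For arbitrary smooth regularizers, $\cO(\delta^{-2}\log(1/\delta))$ rounds suffice, again with no assumption on the constraint or the multipliers.
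\end{abstract}
\begin{IEEEkeywords}
vertical federated learning, fairness, min-max optimization, communication complexity, lower bounds
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

In \emph{vertical federated learning} (VFL), several organizations hold different features of the same individuals and fit one model without pooling their data. Each round of communication synchronizes all of them, so the number of rounds is a principal cost of training.

For example, a lender may build a scoring model together with a retailer and a telephone company. The lender knows who repaid and who belongs to which demographic group, while the partners hold most of the features. If the model must treat qualified applicants of two groups alike, training becomes a constrained problem. The constraint compares two average losses, so it is nonconvex even for logistic regression.

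Liu et al.~\cite{source} introduced this fair VFL problem, with linear models as the setting of their theory. Their main theorem states that an asynchronous descent-ascent method finds a $\delta$-stationary point of the Lagrangian in $\cO(\delta^{-4})$ rounds. The hidden constant involves the supremum of the dual iterates, for which no bound is given \cite[Theorems 2 and 3]{source}.

There are two obstacles to a large improvement. First, a method that treats a smooth nonconvex objective as a black box needs $\Omega(\delta^{-2})$ gradients even without constraints~\cite{cdhs1}. Second, the fairness constraint may be degenerate. Enforcing it to accuracy $\delta$ can then require multipliers of order $\delta^{-1}$ and penalty parameters of order $\delta^{-2}$.

We get past both by using the fact that the server knows the loss function. Once it has the predictions of a few parameter vectors, it can optimize over their span without communication. The directions that successive rounds add to this span are orthonormal, so the curvatures of the loss along them sum to at most a trace. Most of these directions therefore allow long steps. The penalty is strongly curved along the gradient of the constraint, but we show that the new directions are nearly orthogonal to that gradient.

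Our contributions are as follows. First, we give a deterministic protocol with the round complexities of Table~\ref{tab:rates} (Theorem~\ref{thm:upper}). Every entry improves on $\cO(\delta^{-4})$, and the first column also removes the bounded-multiplier hypothesis. The first row covers the regularized logistic regression of~\cite{source}, where $\mu=2/n$. Second, we prove lower bounds that match two of the entries (Theorem~\ref{thm:lower}). They hold for a fixed convex loss, so the fairness constraint is the only source of nonconvexity.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Regularizer & No further assumption & Bounded multipliers & Constraint qualification\\ \hline
Ridge with $0\le\mu=\cO(1/n)$ & $\Theta(\delta^{-3/2})$ & $\cO(\delta^{-5/4})$ & $\Theta(\delta^{-1})$\\
Ridge with any $\mu\ge0$ & $\cO(\delta^{-2}\log(1/\delta))$ & $\cO(\delta^{-4/3})$ & $\cO(\delta^{-4/3})$\\
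Any smooth regularizer & $\cO(\delta^{-2}\log(1/\delta))$ & $\cO(\delta^{-2})$ & $\cO(\delta^{-2})$\\ \hline
\end{tabular}
\vspace{2mm}
\caption{Communication rounds proved in this paper. The symbol $\Theta$ refers to deterministic matrix-vector protocols. The $\cO(\delta^{-4})$ bound of Liu et al.\ belongs to the column ``Bounded multipliers''.}
\label{tab:rates}
\end{table}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} states the problem. Section~\ref{sec:approach} presents the protocol and its guarantee, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related Works}\label{sec:related}

We first review the rates available for the fair VFL problem and then the techniques on which we build.

\subsection{Fair VFL and Nonconvex Constrained Optimization}

The constraint studied here is the relaxation by Donini et al.~\cite{donini} of equal opportunity~\cite{hardt}. Liu et al.~\cite{source} brought it to VFL, combining local updates~\cite{fedbcd} with the alternating method of Xu et al.~\cite{xu}. Later work on VFL has treated individual fairness~\cite{wasif} and saddle-point reformulations~\cite{beznosikov}.

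A gradient costs a constant number of rounds, so centralized first-order methods are the natural benchmark. For general nonconvex-concave problems with a bounded dual domain, $\tilde\cO(\delta^{-5/2})$ gradients suffice~\cite{ljj,olr}. Pan, Zheng and Li~\cite{pan} showed that $\Theta(\delta^{-5/2})$ is the exact deterministic complexity; see also~\cite{zxs}. For nonconvex constraints, Facchinei et al.~\cite{facchinei} obtained $\cO(\delta^{-2})$ iterations under a constraint qualification. Without one, they obtained $\cO(\delta^{-3})$ from a feasible start, for a generalized notion of stationarity. Jiang et al.~\cite{jiang} recently reached $\cO(\delta^{-7/4})$ with Lipschitz Hessians and linearly independent active constraint gradients. The residuals in these papers differ somewhat from one another. Their results apply to general smooth functions, whereas ours use the linear model. The use of a feasible start to control a quadratic penalty without a constraint qualification is known; see Lin, Ma and Xu~\cite{lmx}.

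\subsection{Subspace Methods and Matrix-Vector Complexity}

Sequential subspace optimization~\cite{sesop} rests on the observation that a function $\phi(X\theta)$ can be optimized over stored directions with no new products with $X$. Y.~Liu et al.~\cite{agmas} used a bounded nuclear norm of the Hessian, together with Lipschitz Hessians, to reach $\tilde\cO(\delta^{-5/3})$ gradients for unconstrained nonconvex problems. Closest in spirit is the work of Karmarkar, O'Carroll and Sidford~\cite{kos1,kos2} on matrix games. They build a low-rank model of the matrix and charge its updates to a Frobenius norm, and our trace argument is of the same kind. Kornowski and Shamir~\cite{ks} proved the corresponding deterministic lower bounds for two-sided matrix-vector queries, and we adopt their query model. These three papers concern convex-concave problems. Our lower bound also uses the chain and resisting-oracle method of Carmon et al.~\cite{cdhs1,cdhs2}. A new chain is needed, because the protocol knows the loss and may weight the samples arbitrarily.

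\section{Problem Formulation}\label{sec:problem}

In this section we recall the setting of~\cite{source} and the notion of solution.

\subsection{Basic Setup of VFL}

There are $n$ samples $(X_i,y_i)\in\R^m\times\{\pm1\}$. The matrix $X\in\R^{n\times m}$ with rows $X_i^T$ is split by columns as $[X^1,\dots,X^K]$. Party $k$ holds $X^k$ and the block $\theta^k$ of the model $\theta$. The server knows the loss $l$, the labels and the sensitive attributes, and an active party may play this role. The objective is
\[
L(\theta)=L_0(\theta)+\sum_{k=1}^K h_k(\theta^k),\qquad L_0(\theta)=\frac1n\sum_{i=1}^n l(X_i^T\theta,y_i).
\]
We write $h_k(\theta^k)=\frac\mu2\|\theta^k\|^2+r_k(\theta^k)$ and $r(\theta)=\sum_k r_k(\theta^k)$. The weight $\mu\ge0$ is public, while $r_k$ may be known only to party $k$. The \emph{ridge case} is $r=0$.

\begin{assumption}\label{as:smooth}
The derivative $l'(\cdot,y)$ is $\ell$-Lipschitz for $y=\pm1$, the gradient $\nabla r$ is $L_r$-Lipschitz, and $\Delta:=L(0)-\inf L$ is finite.
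\end{assumption}

No convexity is assumed. We put $L_h=\mu+L_r$, with $L_r=0$ in the ridge case.

\subsection{Fair Model Training in VFL}

Let $\mathcal N^a$ and $\mathcal N^b$ be the nonempty sets of positively labeled samples in the two protected groups. Put $e_i=1/|\mathcal N^a|$ on $\mathcal N^a$, $e_i=-1/|\mathcal N^b|$ on $\mathcal N^b$, and $e_i=0$ elsewhere. For a tolerance $\varepsilon\ge0$, the task is
\[
\min_\theta L(\theta)\quad\text{s.t.}\quad |D(\theta)|\le\varepsilon,\qquad D(\theta)=\sum_{i=1}^n e_i\,l(X_i^T\theta,y_i).
\]
Note that $D(0)=0$. The Lagrangian is
\[
f(\theta,\lambda)=L(\theta)+\lambda_1(D(\theta)-\varepsilon)-\lambda_2(D(\theta)+\varepsilon),\qquad\lambda\in\R_+^2 .
\]

\begin{definition}[Stationarity]
Fix any $\beta>0$. A pair $(\theta,\lambda)$ is $\delta$-stationary if $\|\nabla G(\theta,\lambda)\|\le\delta$, where
\[
\nabla G(\theta,\lambda)=\begin{pmatrix}\nabla_\theta f(\theta,\lambda)\\ \beta^{-1}\big(\lambda-[\lambda+\beta\nabla_\lambda f(\theta,\lambda)]_+\big)\end{pmatrix}.
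\]
\end{definition}

This is the gap used in~\cite{source}. There the first block is written as the scaled primal step, which equals $\nabla_\theta f$ when every party updates once per round. The two dual entries of $\nabla G$ are
\begin{equation}\label{eq:dual}
\min\{\lambda_1/\beta,\ \varepsilon-D(\theta)\}\qquad\text{and}\qquad\min\{\lambda_2/\beta,\ \varepsilon+D(\theta)\}.
\end{equation}
Our results hold for every $\beta$. We measure the size of the data by
\[
M=\ell\sum_{i=1}^n\Big(\frac1n+|e_i|\Big)X_iX_i^T,\qquad S=\operatorname{tr}M\le3\ell\max_i\|X_i\|^2 .
\]
Thus $S$ is a constant for normalized features, whatever the group sizes. It is the usual a priori bound on the Lipschitz constants of $\nabla L_0$ and $\nabla D$, although on a particular dataset those constants can be smaller than $S$.

\section{Proposed Approach}\label{sec:approach}

We first eliminate the dual variables. We then describe the protocol, discuss what it discloses, and state its round complexity.

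\subsection{Regularized Lagrangian}

The protocol runs in \emph{stages} with multiplier caps $\Lambda=1,2,4,\dots$. Within a stage, set $\rho=2\Lambda/\delta$ and
\[
\psi(z)=\max_{|\omega|\le\Lambda}\Big\{\omega z-\varepsilon|\omega|-\frac{\omega^2}{2\rho}\Big\},\qquad P(\theta)=L(\theta)+\psi(D(\theta)).
\]
The function $\psi$ is nonnegative and vanishes on $[-\varepsilon,\varepsilon]$. Its derivative
\[
\psi'(z)=\operatorname{sign}(z)\min\{\rho(|z|-\varepsilon)_+,\Lambda\}
\]
is $\rho$-Lipschitz. Hence $P\ge L$ and $P(0)=L(0)$. With $\omega(\theta)=\psi'(D(\theta))$ and $\lambda(\theta)=\big((\omega(\theta))_+,(-\omega(\theta))_+\big)$, we have
\[
\nabla P(\theta)=\nabla L(\theta)+\omega(\theta)\nabla D(\theta)=\nabla_\theta f(\theta,\lambda(\theta)).
\]
The server does not know $r$. At the iterate $\theta_t$ it therefore uses the surrogate
\[
P_t(\theta)=P(\theta)-r(\theta)+r(\theta_t)+\ip{\nabla r(\theta_t)}{\theta-\theta_t}+\frac{L_r}{2}\|\theta-\theta_t\|^2,
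\]
which equals $P$ in the ridge case. In general,
\begin{equation}\label{eq:surrogate}
P_t\ge P,\qquad P_t(\theta_t)=P(\theta_t),\qquad\|\nabla P_t(\theta)-\nabla P(\theta)\|\le2L_r\|\theta-\theta_t\|.
\end{equation}

\subsection{Subspace Descent Algorithm}

\textbf{Communication.} Each stage starts from $\theta_0=0$ and $V_0=\{0\}$, and maintains a subspace $V_t$ that contains $\theta_t$. Round $t$ adds the two \emph{generators}
\[
p_t=X^T\nu_t+\nabla r(\theta_t),\qquad p_t'=X^T\nu_t',
\]
where $\nu_{t,i}=l'(X_i^T\theta_t,y_i)/n$ and $\nu_{t,i}'=e_i\,l'(X_i^T\theta_t,y_i)$. That is, $V_{t+1}=V_t+\operatorname{span}\{p_t,p_t'\}$. Since $\nabla L(\theta_t)=p_t+\mu\theta_t$ and $\nabla D(\theta_t)=p_t'$,
\begin{equation}\label{eq:inV}
\nabla L(\theta_t)\in V_{t+1},\qquad\nabla D(\theta_t)\in V_{t+1}.
\end{equation}

The generators stay with the parties, and the server represents a vector $u\in V_{t+1}$ by its coefficients. By summing the replies in Algorithm~\ref{alg:party}, the server learns the Gram matrix of the generators and their images under $X$. For $u\in V_{t+1}$ it can thus compute $Xu$, inner products with other vectors of $V_{t+1}$, and $\ip{\nabla r(\theta_t)}{u}=\ip{p_t}{u}-\ip{\nu_t}{Xu}$. So it can evaluate the restriction of $P_t$ to $V_{t+1}$, up to an additive constant, and the gradient of this restriction, with no further communication.

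In the ridge case, $\ip{p_t}{u}=\ip{\nu_t}{Xu}$ and $\ip{p_t'}{u}=\ip{\nu_t'}{Xu}$. The inner products then need not be sent, and coefficients are sent only with the output. A round consists of two vectors of $\R^n$ to and from each party.

\textbf{Server steps.} Let $\eta=\delta/10$. A unit vector $u\in V_{t+1}$ is \emph{admissible} at $\theta$ if $\gamma:=-\ip{\nabla P_t(\theta)}{u}\ge\eta$. An \emph{Armijo step} along $u$ moves to $\theta+su$, where $s>0$ is such that
\begin{equation}\label{eq:armijo}
P_t(\theta+su)\le P_t(\theta)-\gamma s/2
\end{equation}
holds, but fails with $2s$ in place of $s$. Since $P_t$ is differentiable and bounded below, doubling or halving from $s=1$ finds such a step.

Let $\Pi_t$ be the orthogonal projection onto $V_t$, and let $g_t=\nabla P(\theta_t)$. The two \emph{trial directions} are
\[
v_t=-\frac{(I-\Pi_t)g_t}{\|(I-\Pi_t)g_t\|}
\]
and the normalized projection $\bar v_t$ of $v_t$ onto $\nabla D(\theta_t)^\perp$. Either is omitted if the vector to be normalized is zero. Both lie in $V_{t+1}$ by~\eqref{eq:inV}.

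\begin{algorithm}[t]
\caption{Subspace descent for the server}\label{alg:server}
\begin{algorithmic}[1]
\FOR{$\Lambda=1,2,4,\dots$}
\STATE Set $\theta_0=0$ and $V_0=\{0\}$.
\FOR{$t=0,1,2,\dots$}
\STATE Send $\nu_t$, $\nu_t'$ and the coefficients of $\theta_t$ to the parties, and collect their replies.
\STATE If $\|g_t\|\le\delta/2$, end the stage at $\hat\theta=\theta_t$ and leave this loop.
\STATE Compute an Armijo step from $\theta_t$ along each admissible trial direction. Let $\theta$ be the endpoint with the least value of $P_t$, or $\theta=\theta_t$ if there is none.
\WHILE{$\|\Pi_{t+1}\nabla P_t(\theta)\|>\eta$}
\STATE Update $\theta$ by an Armijo step in the direction of $-\Pi_{t+1}\nabla P_t(\theta)$.
\ENDWHILE
\STATE Set $\theta_{t+1}=\theta$.
\ENDFOR
\STATE If $|D(\hat\theta)|\le\varepsilon+\delta/2$, send the coefficients of $\hat\theta$ and stop with output $(\hat\theta,\lambda(\hat\theta))$.
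\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Round $t$ for data party $k$}\label{alg:party}
\begin{algorithmic}[1]
\STATE Form $\theta_t^k$ from the received coefficients and the blocks stored in this stage.
\STATE Compute and store $p_t^k=(X^k)^T\nu_t+\nabla r_k(\theta_t^k)$ and $p_t'^k=(X^k)^T\nu_t'$.
\STATE Return $X^kp_t^k$, $X^kp_t'^k$, and the inner products of the two new blocks with all stored blocks.
\end{algorithmic}
\end{algorithm}

\subsection{Security Considerations}

As in~\cite{source}, no party transmits its feature matrix or its parameter block. However, $\nu_t$ and $\nu_t'$ together reveal the weights $e_i$ if they are sent in the clear, so the masking argument of~\cite{source} does not carry over. The parties use these vectors only through the linear map $(X^k)^T$. This map can be applied under additively homomorphic encryption, as is customary in VFL~\cite{hardy}, at the cost of a constant factor in the number of rounds. Our theorems concern round complexity in exact arithmetic, and we make no formal privacy claim.

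\subsection{Convergence Analysis}

The following constraint qualification is used only in the last part of the theorem.

\begin{assumption}\label{as:cq}
There is $\kappa>0$ such that $\|\nabla D(\theta)\|\ge\kappa$ whenever $L(\theta)\le L(0)$ and $|D(\theta)|\ge\varepsilon$.
\end{assumption}

Let $T(\delta)$ be the total number of rounds. Let $\sigma$ be the largest value of $\|\lambda(\hat\theta)\|$ at the end of a stage. It plays the role of the bound on the dual iterates in~\cite{source}. The regularizer enters through
\[
E(\Lambda)=\begin{cases}
\min\Big\{\dfrac{\mu\Delta}{\delta^2},\ \dfrac{\sqrt{\mu n\Delta}}{\delta},\ \Big(\dfrac{\Lambda S\Delta}{\delta^2}\Big)^{2/3}\Big\}&\text{in the ridge case},\\[3mm]
L_h\Delta/\delta^2&\text{otherwise}.
\end{cases}
\]

\begin{theorem}[Convergence Guarantee]\label{thm:upper}
Under Assumption~\ref{as:smooth}, for every $\delta>0$, Algorithms~\ref{alg:server} and~\ref{alg:party} stop and output a $\delta$-stationary pair. The following bounds hold with absolute constants.
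\begin{enumerate}
\item[(i)] The last cap satisfies $\bar\Lambda\le\max\{1,\min\{2\sigma,\,8\Delta/\delta\}\}$.
\item[(ii)] The number of rounds is
\[
T(\delta)=\cO\bigg(\frac{\sqrt{\bar\Lambda S\Delta}}{\delta}+\frac{(\bar\Lambda S^2\Delta^3)^{1/4}}{\delta^{5/4}}+\big(1+E(\bar\Lambda)\big)\log(2\bar\Lambda)\bigg).
\]
\item[(iii)] If Assumption~\ref{as:cq} also holds, then $\sigma\le\big(\sqrt{2(S+L_h)\Delta}+\delta\big)/\kappa$ and
\[
T(\delta)=\cO\bigg(\frac{\sqrt{\bar\Lambda S\Delta}+(\bar\Lambda S^2\Delta^3)^{1/5}}{\delta}+\Big(1+\frac{S\Delta}{\kappa\delta}+E(\bar\Lambda)\Big)\log(2\bar\Lambda)\bigg).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $\delta\le\Delta$, the bound $\bar\Lambda\le8\Delta/\delta$ turns each of the first two terms of (ii) into $\cO(\sqrt S\,\Delta\,\delta^{-3/2})$. This gives the first column of Table~\ref{tab:rates}. The bound $\bar\Lambda\le\max\{1,2\sigma\}$ gives the second column, and (iii) gives the third. The protocol does not need to know $S$, $\Delta$, $\sigma$ or $\kappa$.

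The server never solves a nonconvex problem globally. Suppose that $\nabla D$ is bounded, as the smoothness assumption of~\cite{source} implies. Then the server makes $\cO(\bar\Lambda\delta^{-3})$ Armijo steps in total, for fixed problem constants and $\delta\le1$; see the remark after Lemma~\ref{lem:path}.

\section{Lower Bounds}\label{sec:lower}

In this section we show that the exponents $3/2$ and $1$ cannot be improved in the following model.

\begin{definition}[Matrix-vector protocol]
A deterministic matrix-vector protocol knows the whole instance except $X$. It makes adaptive queries of the form $\nu\mapsto X^T\nu$ or $\theta\mapsto X\theta$, with arbitrary query vectors and unlimited computation, and then outputs a pair $(\theta,\lambda)$.
\end{definition}

This model describes VFL when one passive party holds the informative features and applies $\cO(1)$ products per round. The protocol of~\cite{source} uses two such products per round. Ours uses four in the ridge case.

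The hard instances use the smoothed hinge loss $l(z,y)=q(yz)$, where
\[
q(z)=\tfrac12-z+H(z),\qquad H(z)=\int_0^z\chi(s)\,ds,\qquad\chi(s)=\min\{\max\{s,0\},1\}.
\]
This loss is convex and nonnegative, with $|q'|\le1$ and $\ell=1$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $A\ge2\cdot10^4$ be an integer, $0<\delta\le1/A$ and $0\le\varepsilon\le1/A$. Put
\[
J=\Big\lfloor\frac{\sqrt A}{4000\,\delta}\Big\rfloor,\qquad n=4A^2J^2,\qquad m=2J+1 .
\]
Take the smoothed hinge loss, $r=0$ and any $\mu\in[0,2/n]$. There are labels and groups with the following property. For every deterministic matrix-vector protocol that makes fewer than $J$ queries, there is a matrix $X$ on which its output is not $\delta$-stationary. This instance has $S\le26$ and $\Delta\le1/2$, and it satisfies Assumption~\ref{as:cq} with $\kappa=1/A$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The choice $A=2\cdot10^4$ gives $\Omega(\delta^{-1})$ with constant $S$, $\Delta$ and $\kappa$. The choice $A=\lfloor1/\delta\rfloor$ gives $\Omega(\delta^{-3/2})$ with constant $S$ and $\Delta$, for every $\varepsilon\in[0,\delta]$ and in particular for exact fairness. Both bounds match Theorem~\ref{thm:upper}.

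\section{Conclusion}\label{sec:conclusion}

For fair VFL with a linear model and ridge weight $\cO(1/n)$, deterministic matrix-vector protocols have worst-case round complexity $\Theta(\delta^{-3/2})$. Under a constraint qualification it is $\Theta(\delta^{-1})$. One protocol attains both rates.

Several questions remain open. With bounded multipliers alone, the optimal exponent lies between $1$ and $5/4$. We do not know whether the last two rows of Table~\ref{tab:rates} are tight, or whether $\delta^{-3/2}$ rounds are needed for a fixed $\varepsilon>0$. Our lower bounds do not cover randomized protocols or parties that perform other operations on their features, and our upper bounds do not cover neural local models.

\appendices

\section{Supporting Lemmas and Their Proofs}\label{app:lemmas}

Throughout this appendix we fix a stage, with cap $\Lambda\ge1$. We write $\|u\|_M^2=u^TMu$, so that $\|u\|_M^2\le S\|u\|^2$.

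\begin{lemma}[Curvature]\label{lem:curv}
For $\phi\in\{L_0,D\}$ and all $\theta,\theta',u$,
\[
|\ip{\nabla\phi(\theta')-\nabla\phi(\theta)}{u}|\le\|\theta'-\theta\|_M\|u\|_M,\qquad
|\phi(\theta+u)-\phi(\theta)-\ip{\nabla\phi(\theta)}{u}|\le\tfrac12\|u\|_M^2 .
\]
\end{lemma}
\begin{proof}
The left side of the first inequality is at most $\ell\sum_i(1/n+|e_i|)\,|X_i^T(\theta'-\theta)|\,|X_i^Tu|$, and the Cauchy--Schwarz inequality applies. The second inequality follows by integration along the segment.
\end{proof}

\begin{lemma}[Step Length]\label{lem:step}
If an Armijo step from $\theta$ along an admissible $u$ has length at most $x$, then
\[
\eta<\big(4\Lambda\|u\|_M^2+2L_h+4\rho\ip{\nabla D(\theta)}{u}^2\big)x+4\rho\|u\|_M^4\,x^3 .
\]
\end{lemma}
\begin{proof}
Put $Z(s)=D(\theta+su)-D(\theta)$. Lemma~\ref{lem:curv} gives $|Z(s)-s\ip{\nabla D(\theta)}{u}|\le s^2\|u\|_M^2/2$. Since $\psi'$ is $\rho$-Lipschitz and $|\omega(\theta)|\le\Lambda$,
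\begin{align*}
\psi(D(\theta+su))-\psi(D(\theta))&\le\omega(\theta)Z(s)+\frac\rho2Z(s)^2\\
&\le s\,\omega(\theta)\ip{\nabla D(\theta)}{u}+\frac{\Lambda s^2}{2}\|u\|_M^2+\rho s^2\ip{\nabla D(\theta)}{u}^2+\frac{\rho s^4}{4}\|u\|_M^4 .
\end{align*}
The rest of $P_t$ is $L_0$ plus a quadratic with Hessian $L_hI$. With $B=(1+\Lambda)\|u\|_M^2+L_h+2\rho\ip{\nabla D(\theta)}{u}^2$, we obtain for all $s>0$
\[
P_t(\theta+su)\le P_t(\theta)-\gamma s+\frac B2s^2+\frac\rho4\|u\|_M^4s^4 .
\]
Now let $s\le x$ be the length of the step. Because \eqref{eq:armijo} fails at $2s$, we get $\gamma<2Bs+4\rho\|u\|_M^4s^3$. The claim follows from $\gamma\ge\eta$ and $1+\Lambda\le2\Lambda$.
\end{proof}

\begin{lemma}[Primal Progress]\label{lem:path}
Every while loop of Algorithm~\ref{alg:server} terminates. The decreases $d_t=P(\theta_t)-P(\theta_{t+1})$ are nonnegative and sum to at most $\Delta$. The distance $\|\theta_{t+1}-\theta_t\|$ and the length of each trial step in round $t$ are at most $2d_t/\eta$.
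\end{lemma}
\begin{proof}
A step of length $s$ lowers $P_t$ by at least $\eta s/2$. By \eqref{eq:surrogate},
\[
P(\theta_t)-P(\theta)\ge P_t(\theta_t)-P_t(\theta)\qquad\text{for all }\theta.
\]
Since $P(0)-\inf P\le\Delta$, the steps actually taken in the stage have total length at most $2\Delta/\eta$. They therefore stay in a ball, on which $\|\nabla D\|\le\Gamma$ for some $\Gamma$. By Lemma~\ref{lem:step}, every step length $s$ satisfies
\begin{equation}\label{eq:minstep}
\eta<(4\Lambda S+2L_h+4\rho\Gamma^2)s+4\rho S^2s^3 .
\end{equation}
So the lengths are bounded away from zero, and there are finitely many steps.

The steps taken in round $t$ lower $P_t$ by at most $d_t$ in total, which bounds $\|\theta_{t+1}-\theta_t\|$. A discarded trial step lowers $P_t$ by no more than the retained one, so its length obeys the same bound.
\end{proof}

If $S,L_h,\Gamma,\Delta$ are constants and $\delta\le1$, then \eqref{eq:minstep} gives $s=\Omega(\delta^2/\Lambda)$. A stage then has $\cO(\Lambda\delta^{-3})$ steps, and these counts sum geometrically over the stages.

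\begin{lemma}[A Flat Round]\label{lem:flat}
Suppose that the stage does not end in any of the rounds $0,\dots,T$, where $T\ge1$. Put
\begin{equation}\label{eq:ax}
\alpha=\frac{3S}{T},\qquad x=\frac{6\Delta}{\eta T},
\end{equation}
and assume $2L_rx\le\eta$. Then there is $t\in\{1,\dots,T\}$ such that:
\begin{enumerate}
\item[(a)] $\|\theta_t-\theta_{t-1}\|\le x$, and every trial step of round $t$ has length at most $x$;
\item[(b)] $\|\Pi_tg_t\|\le2\eta$ and $\gamma_t:=\|(I-\Pi_t)g_t\|\ge3\eta$, so that $v_t$ exists and is admissible;
\item[(c)] $\|v_t\|_M^2\le\alpha$ and $|\ip{\nabla D(\theta_t)}{v_t}|\le\sqrt{\alpha S}\,x$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $v_t\in V_{t+1}\cap V_t^\perp$. The vectors $v_t$ that exist are therefore orthonormal, and
\[
\sum_t\|v_t\|_M^2\le\operatorname{tr}M=S .
\]
Set $\|v_t\|_M=0$ when $v_t$ does not exist. Each of the three inequalities
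\[
d_{t-1}>3\Delta/T,\qquad d_t>3\Delta/T,\qquad\|v_t\|_M^2>\alpha
\]
holds for fewer than $T/3$ indices $t\in\{1,\dots,T\}$. Choose $t$ for which none of them holds. Lemma~\ref{lem:path} gives (a).

The while loop of round $t-1$ ended with $\|\Pi_t\nabla P_{t-1}(\theta_t)\|\le\eta$. By \eqref{eq:surrogate}, $\|\Pi_tg_t\|\le\eta+2L_rx\le2\eta$. Since $\|g_t\|>5\eta$ and $\ip{g_t}{v_t}=-\gamma_t$, (b) follows.

Finally, $\nabla D(\theta_{t-1})\in V_t$ is orthogonal to $v_t$. Lemma~\ref{lem:curv} gives
\[
|\ip{\nabla D(\theta_t)}{v_t}|=|\ip{\nabla D(\theta_t)-\nabla D(\theta_{t-1})}{v_t}|\le\sqrt S\,x\sqrt\alpha .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

If $\Delta=0$, then $g_0=0$ and the protocol stops at once, so let $\Delta>0$. In Steps 1--3 we consider a stage that does not end in rounds $0,\dots,T$, with $T\ge1$, and we bound $T$. If $2L_rx>\eta$, then $T<12L_r\Delta/\eta^2$, which implies \eqref{eq:stage1} and \eqref{eq:stage2} below. Otherwise, let $t$ be the round given by Lemma~\ref{lem:flat}.

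\textbf{Step 1: the general bound.} Apply Lemma~\ref{lem:step} to the trial step along $v_t$. Using Lemma~\ref{lem:flat}(c) and $\|v_t\|_M^4\le\alpha S$, we get
\[
\eta<4\Lambda\alpha x+2L_hx+8\rho\alpha Sx^3=\frac{72\Lambda S\Delta}{\eta T^2}+\frac{12L_h\Delta}{\eta T}+\frac{5184\,\rho S^2\Delta^3}{\eta^3T^4}.
\]
One of the three terms exceeds $\eta/3$. Since $\rho=2\Lambda/\delta$ and $\eta=\delta/10$,
\begin{equation}\label{eq:stage1}
T=\cO\bigg(\frac{\sqrt{\Lambda S\Delta}}{\delta}+\frac{(\Lambda S^2\Delta^3)^{1/4}}{\delta^{5/4}}+\frac{L_h\Delta}{\delta^2}\bigg).
\end{equation}

\textbf{Step 2: the bound under Assumption~\ref{as:cq}.} Suppose that $T\ge\max\{48,\,6S\Delta/(\kappa\eta)\}$. Then $\alpha\le S/16$ and $Sx\le\kappa$, so $\sqrt{\alpha S}\,x\le\kappa/4$. We claim that
\begin{equation}\label{eq:cqclaim}
\eta<48\Lambda\alpha x+2L_hx+576\rho\alpha^2x^3 .
\end{equation}

\emph{Case 1: $\|\nabla D(\theta_t)\|\ge\kappa/2$.} Let $w=\nabla D(\theta_t)/\|\nabla D(\theta_t)\|$, $\zeta=\ip{v_t}{w}$ and $u=v_t-\zeta w$. Lemma~\ref{lem:flat}(c) gives $|\zeta|\le2\sqrt{\alpha S}\,x/\kappa$. Hence $|\zeta|\le1/2$ and $|\zeta|\sqrt S\le2\sqrt\alpha$. It follows that $3/4\le\|u\|^2\le1$ and $\|u\|_M\le3\sqrt\alpha$. From $g_t=\Pi_tg_t-\gamma_tv_t$ we get
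\[
\ip{g_t}{u}=-\gamma_t(1-\zeta^2)-\zeta\ip{\Pi_tg_t}{w}\le-\tfrac94\eta+\eta\le-\eta .
\]
Thus $\bar v_t=u/\|u\|$ is admissible. It is orthogonal to $\nabla D(\theta_t)$ and satisfies $\|\bar v_t\|_M^2\le12\alpha$. Lemma~\ref{lem:step} for its trial step gives \eqref{eq:cqclaim}.

\emph{Case 2: $\|\nabla D(\theta_t)\|<\kappa/2$.} Consider the segment $\theta_t+sv_t$ with $0\le s\le2x$. On it, Lemma~\ref{lem:curv} gives
\[
\|\nabla D\|<\kappa/2+2x\sqrt{\alpha S}\le\kappa .
\]
By Assumption~\ref{as:cq}, every point of the segment with $L\le L(0)$ has $|D|<\varepsilon$. This applies to $\theta_t$, because $L(\theta_t)\le P(\theta_t)\le L(0)$. Hence $\omega(\theta_t)=0$.

The function $\tilde L=P_t-\psi\circ D$ therefore satisfies $\tilde L\ge L$, $\tilde L(\theta_t)=L(\theta_t)$ and $\nabla\tilde L(\theta_t)=g_t$. If \eqref{eq:cqclaim} fails, then $2(\alpha+L_h)x\le\eta$, and for $0\le s\le2x$
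\[
\tilde L(\theta_t+sv_t)\le\tilde L(\theta_t)-\gamma_ts+\frac{\alpha+L_h}{2}s^2\le\tilde L(\theta_t)-\frac{\gamma_ts}{2}.
\]
Then $L\le L(0)$ on the whole segment, so $|D|<\varepsilon$ and $P_t=\tilde L$ there. Thus \eqref{eq:armijo} holds along $v_t$ for all $s\le2x$. This is impossible, since the trial step has length at most $x$ and \eqref{eq:armijo} fails at twice that length. The claim is proved.

Substituting \eqref{eq:ax} into \eqref{eq:cqclaim}, and allowing for the values of $T$ excluded at the start of this step, we obtain
\begin{equation}\label{eq:stage2}
T=\cO\bigg(1+\frac{S\Delta}{\kappa\delta}+\frac{\sqrt{\Lambda S\Delta}+(\Lambda S^2\Delta^3)^{1/5}}{\delta}+\frac{L_h\Delta}{\delta^2}\bigg).
\end{equation}

\textbf{Step 3: the ridge case.} Let $r=0$. We show that the last term of \eqref{eq:stage1} and \eqref{eq:stage2} may be replaced by $E(\Lambda)$.

First, all generators lie in the range of $X^T$, which has dimension at most $n$. In every round $j\le T$ we have $\|\Pi_jg_j\|\le\eta<\|g_j\|$, so the subspace grows. Hence $T\le n$. For $B,C\ge0$ we have $\min\{n,B+C\}\le B+\sqrt{nC}$. So $\mu\Delta/\delta^2$ may be replaced by $\sqrt{\mu n\Delta}/\delta$.

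Second, the vector $\nabla L(\theta_{t-1})+\omega(\theta_t)\nabla D(\theta_{t-1})+\mu(\theta_t-\theta_{t-1})$ lies in $V_t$. Subtracting it from $g_t$ and using Lemmas~\ref{lem:curv} and~\ref{lem:flat}, we get
\[
3\eta\le\gamma_t=\big|\ip{\nabla L_0(\theta_t)-\nabla L_0(\theta_{t-1})}{v_t}+\omega(\theta_t)\ip{\nabla D(\theta_t)-\nabla D(\theta_{t-1})}{v_t}\big|\le2\Lambda\sqrt{\alpha S}\,x .
\]
By \eqref{eq:ax}, this gives $T=\cO((\Lambda S\Delta/\delta^2)^{2/3})$.

\textbf{Step 4: the stages.} By Step 1 every stage ends, at a point $\hat\theta$ with $\|\nabla P(\hat\theta)\|\le\delta/2$ and $P(\hat\theta)\le L(0)$. In particular, $\psi(D(\hat\theta))\le\Delta$.

If the protocol does not stop there, then $|D(\hat\theta)|>\varepsilon+\delta/2$. This implies $|\omega(\hat\theta)|=\Lambda$ and $\psi(D(\hat\theta))\ge\rho\delta^2/8=\Lambda\delta/4$. A cap is therefore doubled only if $\Lambda\le\min\{\sigma,4\Delta/\delta\}$. This proves termination and (i).

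There are $\log_2(2\bar\Lambda)$ stages, and a fixed positive power of $\Lambda$ sums geometrically over them. Summing \eqref{eq:stage1} and \eqref{eq:stage2}, as amended in Step 3, gives the round bounds in (ii) and (iii).

For the bound on $\sigma$ in (iii), note that $\nabla L$ is $(S+L_h)$-Lipschitz and $L(\hat\theta)-\inf L\le\Delta$. Hence $\|\nabla L(\hat\theta)\|^2\le2(S+L_h)\Delta$. If $\omega(\hat\theta)\ne0$, then $|D(\hat\theta)|>\varepsilon$, and Assumption~\ref{as:cq} gives $\kappa|\omega(\hat\theta)|\le\|\nabla L(\hat\theta)\|+\delta/2$.

\textbf{Step 5: the output.} The first block of $\nabla G$ at the output is $\nabla P(\hat\theta)$, whose norm is at most $\delta/2$. If $|D(\hat\theta)|\le\varepsilon$, then $\lambda(\hat\theta)=0$ and both entries in \eqref{eq:dual} vanish. Otherwise, one entry vanishes and the other equals $\varepsilon-|D(\hat\theta)|\in[-\delta/2,0)$. In both cases $\|\nabla G\|\le\delta$.\hfill$\square$

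\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct instances in which stationarity forces a multiplier of order $A$. This in turn forces the model to have a positive component along each of $J$ hidden directions. An adversary then reveals only one of these directions per query.

\textbf{The instances.} The hypotheses give $J\ge2$. Let $N=AJ$, so that $n=4AJN$. Call $\xi\in[-1,2]^N$ \emph{balanced} if its entries sum to zero and at most $6J$ of them lie in the open interval $(-1,2)$. An instance is specified by orthonormal vectors $u_0,\dots,u_J\in\R^m$ and balanced vectors $\xi^1,\dots,\xi^J$. A \emph{block of index $j$ with direction $u$} consists of the $N$ rows $\xi^j_iu$, $1\le i\le N$.

Each protected group has $AJN$ samples, all labeled $+1$. The rows are as follows, in positions fixed in advance.
\begin{itemize}
\item Group $a$ has $JN$ rows $-u_0$ and $N$ rows $\frac{\sqrt A}{3}u_1$. For each $1\le j\le J$, it has three blocks of index $j$ with direction $\frac{\sqrt A}{2}u_j$. For each $2\le j\le J$, it has one block of index $j$ with direction $-\sqrt A(u_{j-1}+u_j)$.
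\item Group $b$ has $JN$ rows $u_0$. For each $2\le j\le J$, it has one block of index $j$ with direction $\sqrt A(u_{j-1}+u_j)$.
\item All other rows of the two groups are zero. The remaining $n/2$ samples have label $-1$ and row $-u_0/4$.
\end{itemize}
The squared norms of the rows in the two groups sum to at most
\[
2JN+AN/9+3AJN+16A(J-1)N\le20AJN .
\]
Each of these rows has weight $1/n+|e_i|=5/(4AJN)$ in $M$. Hence $S\le25+1/32\le26$. Also $\Delta\le L(0)=1/2$.

Given $\theta$, put $c_0=\ip{u_0}{\theta}$, $c_j=\sqrt A\ip{u_j}{\theta}$ for $j\ge1$, and $z_j=c_{j-1}+c_j$ for $j\ge2$. Let $\mathbb E_j$ denote the average over the entries $\xi$ of $\xi^j$. The groups have equal size and $\mathbb E_j\xi=0$, so
\begin{equation}\label{eq:D}
A\,D(\theta)=q(-c_0)-q(c_0)+\frac{F(c_1,\dots,c_J)}{J},
\end{equation}
where
\[
F=q(c_1/3)-\frac12+3\sum_{j=1}^J\mathbb E_jH(\xi c_j/2)+\sum_{j=2}^J\mathbb E_j\big[H(-\xi z_j)-H(\xi z_j)\big].
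\]
In particular,
\begin{equation}\label{eq:D0}
\ip{\nabla D(\theta)}{u_0}=\frac{2-\min\{|c_0|,1\}}{A}\in\Big[\frac1A,\frac2A\Big],
\end{equation}
so Assumption~\ref{as:cq} holds with $\kappa=1/A$.

To describe the derivatives of $F$, define
\[
W(c)=\tfrac32\big(\chi(c)-\chi(-c/2)\big),\qquad\tau(z)=\min\{2|z|,1\}-\min\{|z|,1\},
\]
and
\[
\varphi_1=\tfrac12\big(1-\chi(c_1/3)\big),\qquad\varphi_j=\tau(z_j)\ \ (2\le j\le J),\qquad\varphi_{J+1}=0 .
\]
Every $\varphi_j$ lies in $[0,1/2]$. The function $W$ is nondecreasing, and it equals $3c/2$ on $[0,1]$ and $3c/4$ on $[-2,0]$.

\begin{lemma}[Chain Function]\label{lem:F}
We have $F\ge-J/2$ everywhere. Moreover, for $1\le j\le J$,
\[
\Big|\tfrac32\,\partial_jF-\big(W(c_j)-\varphi_j-\varphi_{j+1}\big)\Big|\le\frac{126}{A}.
\]
\end{lemma}
\begin{proof}
We have $q\ge0$, $H\ge0$ and $z_+-1/2\le H(z)\le z_+$. Therefore
\[
\mathbb E_j[H(-\xi z)-H(\xi z)]\ge\mathbb E_j[-\xi z]-1/2=-1/2,
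\]
which gives the first claim.

Suppose that $\xi^j$ has $N_+$ entries equal to $2$, $N_-$ entries equal to $-1$, and $N_0\le6J$ other entries. The identity $\sum_i(\xi_i^j+1)=N$ gives $N_+\le N/3$, and $\sum_i(2-\xi_i^j)=2N$ gives $N_-\le2N/3$. Let $\pi$ be the law with mass $1/3$ at $2$ and mass $2/3$ at $-1$. The empirical law of $\xi^j$ is within total variation distance $N_0/N\le6/A$ of $\pi$. Replacing $\mathbb E_j$ by $\mathbb E_\pi$ thus changes the mean of any function bounded by $2$ in absolute value by at most $24/A$.

The derivatives of the three kinds of terms in $F$ are
\[
-\tfrac13\big(1-\chi(c_1/3)\big),\qquad\tfrac32\,\mathbb E_j\big[\xi\chi(\xi c_j/2)\big],\qquad-\mathbb E_j\big[\xi\min\{|\xi z_j|,1\}\big].
\]
With $\mathbb E_\pi$ in place of $\mathbb E_j$, they equal $-\frac23\varphi_1$, $\frac23W(c_j)$ and $-\frac23\tau(z_j)$. Each $\partial_jF$ contains one term of the second kind and at most two of the third. The error in $\frac32\partial_jF$ is therefore at most $\frac32\cdot\frac72\cdot\frac{24}{A}=\frac{126}{A}$.
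\end{proof}

\begin{lemma}[Propagation]\label{lem:chain}
If $(\theta,\lambda)$ is $\delta$-stationary, then $c_j\ge1/10$ for all $1\le j\le J$.
\end{lemma}
\begin{proof}
\emph{The multiplier is large.} By \eqref{eq:dual}, $D(\theta)\le\varepsilon+\delta\le2/A$. Then \eqref{eq:D} and Lemma~\ref{lem:F} give $q(-c_0)-q(c_0)\le5/2$. The left side equals $c_0+1/2$ when $c_0\ge1$, so $c_0\le2$. Hence
\[
\ip{\nabla L(\theta)}{u_0}=-\frac{1-\chi(c_0/4)}{8}+\frac{\chi(c_0)-\chi(-c_0)}{4A}+\mu c_0\le-\frac1{16}+\frac2A .
\]
Let $\omega=\lambda_1-\lambda_2$, so that $\|\nabla L(\theta)+\omega\nabla D(\theta)\|\le\delta$. Then $\omega\ip{\nabla D(\theta)}{u_0}\ge1/16-3/A\ge1/32$. By \eqref{eq:D0}, $\omega\ge A/64$.

\emph{The chain is nearly in equilibrium.} For $j\ge1$,
\[
\ip{\nabla_\theta f}{u_j}=\frac{\omega}{\sqrt A\,J}\,\partial_jF+\ip{\nabla L_0(\theta)}{u_j}+\frac{\mu c_j}{\sqrt A},
\qquad
|\ip{\nabla L_0(\theta)}{u_j}|\le\frac1n\sum_i|X_i^Tu_j|\le\frac{11\sqrt A\,N}{n}.
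\]
Multiply the identity by $3\sqrt AJ/(2\omega)$, which is at most $96J/\sqrt A$, and apply Lemma~\ref{lem:F}. This gives
\[
|W(c_j)+\mu'c_j-\varphi_j-\varphi_{j+1}|\le\frac{96J\delta}{\sqrt A}+\frac{264}{A}+\frac{126}{A}\le0.024+\frac{390}{A}\le\frac1{20}-\frac1A,
\]
where $0\le\mu'\le96J\mu/A\le1/A$. Thus $W(c_j)+\mu'c_j\in[-1/20,21/20]$. Both summands have the sign of $c_j$, so $W(c_j)$ lies in the same interval. Consequently
\begin{equation}\label{eq:equil}
-\frac1{15}\le c_j\le\frac7{10}\qquad\text{and}\qquad W(c_j)-\varphi_j\ge-\frac1{20},
\end{equation}
where the second inequality uses $|\mu'c_j|\le1/A$ and $\varphi_{j+1}\ge0$.

\emph{Induction along the chain.} If $c_1<1/10$, then $W(c_1)<3/20$ and $\varphi_1>29/60$, contrary to \eqref{eq:equil}. Now let $j\ge2$, and suppose that $c_{j-1}\ge1/10$ but $c_j<1/10$. By \eqref{eq:equil}, $0<z_j<4/5$, so $\varphi_j=\min\{z_j,1-z_j\}$. For $c\in[-1/15,1/10)$ we have $W(c)-c<1/20$ and $W(c)<3/20$. Hence
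\[
W(c_j)-z_j<\frac1{20}-\frac1{10}=-\frac1{20},\qquad W(c_j)-(1-z_j)<\frac3{20}-\frac15=-\frac1{20}.
\]
This again contradicts \eqref{eq:equil}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the protocol makes exactly $J-1$ queries. We regard its output $\theta$ as a $J$-th query of the form $X\theta$. Fix a unit vector $u_0$. After seeing query $t$, for $t=1,\dots,J$, the adversary makes two choices.
\begin{itemize}
\item It takes a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to every vector $\theta$ among the first $t$ queries. This is possible because there are at most $2J<m$ conditions.
\item It considers the polytope of all $\xi\in[-1,2]^N$ that sum to zero and are orthogonal to the restriction of $\nu$ to each block of index $t$, for every vector $\nu$ among the first $t$ queries. This polytope contains $0$, and the adversary takes a vertex of it as $\xi^t$. There are at most five blocks of index $t$, hence at most $1+5J\le6J$ equations. A vertex therefore has at most $6J$ entries in $(-1,2)$, so $\xi^t$ is balanced.
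\end{itemize}

The answer to query $t$ does not depend on the later choices. For a query $X^T\nu$, every block of index $j\ge t$ contributes zero, by the choice of $\xi^j$. For a query $X\theta$, we have $\ip{u_j}{\theta}=0$ for all $j\ge t$, so the answer vanishes on every block of index $j>t$. In both cases all other rows are already fixed.

The adversary can thus answer each query in turn, and all its answers agree with the final matrix $X$. On this matrix the output satisfies $c_J=0$. By Lemma~\ref{lem:chain}, it is not $\delta$-stationary.
\end{proof}

\begin{thebibliography}{99}

\bibitem{source} C.~Liu, Z.~Fan, Z.~Zhou, Y.~Shi, J.~Pei, L.~Chu, and Y.~Zhang, ``Achieving model fairness in vertical federated learning,'' arXiv:2109.08344, 2021.

\bibitem{cdhs1} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, vol.~184, 2020.

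\bibitem{donini} M.~Donini, L.~Oneto, S.~Ben-David, J.~Shawe-Taylor, and M.~Pontil, ``Empirical risk minimization under fairness constraints,'' arXiv:1802.08626, 2018.

\bibitem{hardt} M.~Hardt, E.~Price, and N.~Srebro, ``Equality of opportunity in supervised learning,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{fedbcd} Y.~Liu, Y.~Kang, X.~Zhang, L.~Li, Y.~Cheng, T.~Chen, M.~Hong, and Q.~Yang, ``A communication efficient collaborative learning framework for distributed features,'' arXiv:1912.11187, 2019.

\bibitem{xu} Z.~Xu, H.~Zhang, Y.~Xu, and G.~Lan, ``A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems,'' arXiv:2006.02032, 2020.

\bibitem{wasif} D.~Wasif, C.~K. Reddy, T.~J. Moore, and J.-H. Cho, ``Toward individual fairness without centralized data: Selective counterfactual consistency for vertical federated learning,'' arXiv:2605.07117, 2026.

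\bibitem{beznosikov} A.~Beznosikov \emph{et al.}, ``Exploring new frontiers in vertical federated learning: the role of saddle point reformulation,'' arXiv:2602.15996, 2026.

\bibitem{ljj} T.~Lin, C.~Jin, and M.~I. Jordan, ``Near-optimal algorithms for minimax optimization,'' in \emph{Conference on Learning Theory}, 2020.

\bibitem{olr} D.~M. Ostrovskii, A.~Lowy, and M.~Razaviyayn, ``Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems,'' \emph{SIAM Journal on Optimization}, vol.~31, 2021.

\bibitem{pan} S.~Pan, T.~Zheng, and J.~Li, ``Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization,'' arXiv:2609.14235, 2026.

\bibitem{zxs} M.~Zhang, Z.~Xu, and A.~M.-C. So, ``A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization,'' arXiv:2609.17973, 2026.

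\bibitem{facchinei} F.~Facchinei, V.~Kungurtsev, L.~Lampariello, and G.~Scutari, ``Ghost penalties in nonconvex constrained optimization: Diminishing stepsizes and iteration complexity,'' arXiv:1709.03384, 2017.

\bibitem{jiang} X.~Jiang, C.~He, J.~Li, M.~Hong, and S.~Zhang, ``LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates,'' arXiv:2612.12556, 2026.

\bibitem{lmx} Q.~Lin, R.~Ma, and Y.~Xu, ``Inexact proximal-point penalty methods for constrained non-convex optimization,'' arXiv:1908.11518, 2019.

\bibitem{sesop} G.~Narkiss and M.~Zibulevsky, ``Sequential subspace optimization method for large-scale unconstrained problems,'' Technion, technical report, 2005. See also M.~Zibulevsky, arXiv:1401.0159.

\bibitem{agmas} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang, ``Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization,'' arXiv:2312.03218, 2023.

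\bibitem{kos1} I.~Karmarkar, L.~O'Carroll, and A.~Sidford, ``Solving zero-sum games with fewer matrix-vector products,'' arXiv:2509.04426, 2025.

\bibitem{kos2} I.~Karmarkar, L.~O'Carroll, and A.~Sidford, ``Solving matrix games with near-optimal matvec complexity,'' arXiv:2601.02347, 2026.

\bibitem{ks} G.~Kornowski and O.~Shamir, ``The oracle complexity of simplex-based matrix games,'' arXiv:2412.06990, 2024.

\bibitem{cdhs2} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points II: First-order methods,'' \emph{Mathematical Programming}, vol.~185, 2021.

\bibitem{hardy} S.~Hardy, W.~Henecka, H.~Ivey-Law, R.~Nock, G.~Patrini, G.~Smith, and B.~Thorne, ``Private federated learning on vertically partitioned data via entity resolution and additively homomorphic encryption,'' arXiv:1711.10677, 2017.

\end{thebibliography}

\end{document}
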